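\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Wone}{\mathsf W_1}
\newcommand{\D}{\mathsf D}
\newcommand{\hb}{\widehat b}

\title{Beyond Reflection Coupling:\\ The Sharp Load Threshold for Isotropic Diffusion Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Radial stability certificates for diffusion samplers come from reflection
coupling, and their cost is exponential in the integrated load of the learned
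drift. We determine how much of this cost an actual diffusion can incur.
Suppose that the noise level is $\sigma$ and that
$\langle \hb_t(x)-\hb_t(y),x-y\rangle\le A-m|x-y|^2$. The worst-case time to
forget the initial law is bounded independently of the dimension and of the
Lipschitz constant $L$ if and only if $A<4\sigma^2$. The reflection bound stops
at $2\sigma^2$. Above the threshold, the worst-case time is
$m^{-1}(L/m)^{A/(4\sigma^2)-1}$ up to a logarithm, which improves the best
reflection bound by the power $(L/m)^{1/2}$. We also obtain the optimal
amplification exponent for $L^2$ score errors, the exact exponent for monotone
multiscale profiles, and the threshold for dimension-free H\"older regularity.
The upper bounds use a coupling that forces two trajectories to meet at a hidden
random deadline. Its likelihood ratio is a multiplicative chaos, with critical
point $4\sigma^2$. The matching lower bounds come from a noisy delay line with
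scalar feedback.
\end{abstract}

\section{Introduction}

The error of a diffusion sampler depends on how long the learned reverse
dynamics remembers a mistake. Without log-concavity, a standard way to bound
this memory is to certify how fast the drift can separate two points at each
distance and then apply reflection coupling \cite{LR,CL,Eberle}. Lyu and Huang
\cite{LH} develop this into a propagation theory for samplers. They identify a
Hardy capacity as the exact time scale of the reflected radial problem and
bound it by the exponential of an integrated \emph{load}. They also show that
reflection is the best co-adapted coupling for concave radial costs.

Their sharpness results concern the radial problem. In that problem the drift
acts in the worst possible way on every pair of points at once, which a single
vector field may be unable to do. This leaves a basic question: \emph{among all
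diffusions with a given certified profile, how long is the longest memory, and
how much can score error be amplified?} One-dimensional double wells give the
exponential order when the load sits at a single length scale \cite{Eberle}. We
treat loads that are spread over many scales. The Hardy capacity then has the
wrong exponent, and we find the right one.

\begin{theorem}[Informal]
Consider all diffusions $dX_t=\hb_t(X_t)\,dt+\sigma\,dB_t$, in all dimensions,
whose drift is $L$-Lipschitz and satisfies
\begin{equation}\label{eq:intro}
\langle \hb_t(x)-\hb_t(y),x-y\rangle\le A-m|x-y|^2 .
\end{equation}
Put $K=L/m$ and $\lambda=A/(4\sigma^2)$. The worst-case forgetting time
$\tau_*$ is of order $1/m$, uniformly in $K$, exactly when $\lambda<1$. For
$\lambda>1$,
\[
K^{\lambda-1}\sqrt{\log K}\ \lesssim\ m\tau_*\ \lesssim\ K^{\lambda-1}\log K .
\]
A drift error of size $\eta$ in $L^2$ of the ideal law causes a $\Wone$ error
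of order at most $\eta\sqrt{\tau_*/m}$, uniformly in time, and the resulting
power of $K$ is optimal. Implied constants depend only on $\lambda$. See
Theorems~\ref{thm:prop} and~\ref{thm:threshold}.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
 & exponent of $K$ & bounded in $K$ when\\
\midrule
Load--reserve rate \cite{LH} & $\lambda$ & $A=0$\\
Optimal reflection (Hardy) scale \cite{Eberle,LH} & $(\lambda-\frac12)_+$ & $A<2\sigma^2$\\
This paper, upper and lower bounds & $(\lambda-1)_+$ & $A<4\sigma^2$\\
\bottomrule
\end{tabular}
\caption{Time scales under \eqref{eq:intro}, in units of $1/m$.}
\end{table}

\paragraph{Contributions.}
\begin{itemize}[leftmargin=1.25em,itemsep=1pt]
\item \emph{A coupling that beats reflection.} Random deadlines bound the
forgetting time by a new capacity of the profile. It can be finite when both
the load and the Hardy capacity are infinite (Theorem~\ref{thm:capacity}).
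\item \emph{Optimal propagation.} Score and solver residuals are amplified by
the square root of the forgetting time, with no further loss from a tail slope
(Theorem~\ref{thm:prop}).
\item \emph{Matching dynamics.} Explicit smooth drifts attain the threshold
$4\sigma^2$ and the exponent of the new capacity, both under \eqref{eq:intro}
and for monotone multiscale profiles (Theorems~\ref{thm:threshold}
and~\ref{thm:multi}). The same threshold governs dimension-free regularity
(Corollary~\ref{cor:holder}).
\end{itemize}

\subsection{Technique overview}

Take $\sigma=1$ in \eqref{eq:intro}. To make two synchronously driven copies
meet at a time $T$, push each toward the other with speed $v(s)=\sqrt{A/(2s)}$,
where $s$ is the time left. This keeps their distance below $\sqrt{2As}$. The
energy $\int v^2$ diverges, and the likelihood ratio of each pushed path is
roughly $s^{-A/4}$ at time $T-s$. A fixed deadline therefore gives no bound
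that is uniform in $L$.

Now choose $T$ uniformly at random. The likelihood ratio of each path becomes
an average over deadlines. Those at distance $s$ from the true one contribute
roughly $s^{-A/4}$ at most, so the average is controlled by
\[
\int_0^1 s^{-A/4}\,ds .
\]
This is finite exactly when $A<4$. A second-moment estimate would instead
require $\int_0^1s^{-A/2}ds<\infty$, which is the reflection range $A<2$.

For the converse, a scalar input of size $\sqrt{A/2}$ is written into a line
that transports it while noise accumulates. Transport is dissipative, so
\eqref{eq:intro} holds however the input depends on the state. Each dyadic
range of ages carries the same amount of evidence about the sign of the input.
A feedback that reads all $\log K$ ranges errs with probability about
$K^{-A/4}$, and it has about $K$ occasions to err in time $1/m$.

\section{Related work}

\paragraph{Reflection coupling and its sharpness.}
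Reflection coupling goes back to \cite{LR,CL}. It gives gradient estimates
under a finite-load condition \cite{PW} and contraction in concave costs
\cite{Eberle}. Recent work obtains $\mathsf W_p$ contraction for $p>1$
\cite{Monmarche,Lu}, with constants that depend on a one-sided Lipschitz bound.
The matching lower bounds that we know of use one-dimensional, single-scale
barriers \cite{Eberle,PLMC}. We know of no earlier bound under
\eqref{eq:intro} that is free of both $d$ and $L$ beyond $A=2\sigma^2$.

\paragraph{Error propagation in samplers.}
Reflection is used to propagate score errors in \cite{LH,Dupuis}. Girsanov
bounds \cite{Chen} need no geometry but grow with the horizon, and \cite{GMRR}
reduces this growth under a Poincar\'e inequality for the data. Our propagation
step applies Girsanov's bound on blocks of the length of the forgetting time.
Its new content is the value of that time and the proof of optimality.

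\paragraph{Changes of measure and hidden signals.}
Forcing two diffusions to meet at a fixed time is the coupling by change of
measure of \cite{ATW}; see also \cite{AC}. The idea that a random time can hide
a signal of infinite energy is due to Davis and Monroe \cite{DM}. They showed
that $B_t+c\sqrt{(t-U)_+}$, with $U$ uniform, has a law absolutely continuous
with respect to Wiener measure for $0<c<2$, and singular for $c>\sqrt8$. With
$c^2=2A$, these are the two thresholds above. The averaged density is a
multiplicative chaos \cite{Kahane}, and truncating it along a size-biased point
is a standard device \cite{Berestycki}. Our signal is a feedback that depends
on an arbitrary nonlinear drift. The field is therefore not Gaussian, and two
densities must be controlled on the same event.

\section{Propagation inputs and the deadline capacity}

\subsection{Reverse diffusion on the noise clock}

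We normalize the noise to one. For constant $\sigma$, dividing space by
$\sigma$ replaces $A$ by $A/\sigma^2$ and preserves $m$ and $L$. For a schedule
$\sigma_t$, the clock $\int\sigma_t^2dt$ replaces the drift by
$\hb_t/\sigma_t^2$. Let $P_{s,t}$ be the transition kernels of the learned
equation
\[
dX_t=\hb_t(X_t)\,dt+dB_t\qquad\text{in }\R^d .
\]

\begin{assumption}[Qualitative regularity]
The drift $\hb$ is Borel, $\hb_t(0)$ is bounded, and $\hb_t$ is Lipschitz
uniformly in $t\ge0$. A drift given on a finite window is frozen at its last
time.
\end{assumption}

This assumption holds throughout, and its constants enter no estimate. The
ideal process has drift $b_t$ and laws $\mu_t$. The implemented process has
drift $\hb_t(X_t)+u^{\rm sol}_t$, with $u^{\rm sol}$ progressively measurable,
and laws $\widetilde\mu_t$. As in \cite{LH}, the residuals are
\[
\eta_t^2=\int|\hb_t-b_t|^2\,d\mu_t,\qquad \zeta_t^2=\E|u_t^{\rm sol}|^2 .
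\]
All laws have finite first moments, and $\TV$ takes values in $[0,1]$.
Constants $c,C>0$ are universal unless a dependence is indicated.

\subsection{The work profile}

\begin{definition}[Work profile and reserve radius]
A continuous function $Q:(0,\infty)\to\R$ with $Q_{\max}:=\sup Q_+<\infty$ is a
\emph{work profile} for $\hb$ if
\[
\langle\hb_t(x)-\hb_t(y),x-y\rangle\le Q(|x-y|)\qquad(t\ge0,\ x\ne y).
\]
A number $R>0$ is a \emph{reserve radius} if $Q(r)\le-r^2/R^2$ for $r\ge R$.
The \emph{load above scale $r$} is
\[
\Lambda(r)=\frac12\int_r^\infty Q_+(u)\,\frac{du}{u}.
\]
\end{definition}

In the notation of \cite{LH}, $Q(r)=-r^2\bar\kappa(r)$ and the total load is
$2\Lambda(0)$. If $\bar\kappa\ge m$ beyond $R_0$, then $R_0\vee m^{-1/2}$ is a
reserve radius.

Bounded work arises naturally for ill-conditioned data. Suppose that
$\hb_t(x)=-\Sigma_t^{-1}(x-\widehat m_t(x))$, where the range of the denoiser
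$\widehat m_t$ has diameter $\Delta$ in the norm $|z|_*=|\Sigma_t^{-1/2}z|$.
The work at displacement $z$ is then at most $\Delta|z|_*-|z|_*^2\le\Delta^2/4$,
whatever the spectrum of $\Sigma_t$. This constant profile has infinite load.

\subsection{Forgetting time and capacity}

\begin{definition}[Forgetting time]
Given a reserve radius $R$, put $\D=\TV+\Wone/R$. The \emph{forgetting time}
$\tau(\hb)$ is the infimum of all $h>0$ such that
\[
\D(\nu P_{s,t},\xi P_{s,t})\le\tfrac14\D(\nu,\xi)
\qquad\text{for all laws $\nu,\xi$ and all }t\ge s+h .
\]
Let $\tau_*(Q)$ be the supremum of $\tau(\hb)$ over all dimensions and all
drifts with work profile $Q$.
\end{definition}

For $0\le\theta\le1$, the \emph{deadline capacity} is
\begin{equation}\label{eq:cap}
\mathcal C_\theta(Q)=\int_0^R\Big(\frac Rr\Big)^{\theta}e^{(1+\theta)\Lambda(r)}\,r\,dr .
\end{equation}
The parameter $\theta$ absorbs Gaussian fluctuations and should be thought of
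as small. The Hardy capacity of \cite{LH} is
\[
M(Q)=\sup_{r>0}\int_0^r\!\!\int_r^\infty
\exp\Big\{\frac12\int_s^tQ(u)\frac{du}u\Big\}\,dt\,ds .
\]
Roughly, $M$ weights the load above scale $r$ by $R\,dr$, whereas
$\mathcal C_0$ weights it by $r\,dr$.

\section{Main results: sharp forgetting and propagation}

\subsection{Random deadlines bound the forgetting time}

Fix a drift with work profile $Q$ and reserve radius $R$. Let
$q:[0,\infty)\to(0,\infty)$ be Lipschitz with $Q(r)\le rq(r)$. Define a radius
$\varrho$ and a duration $h$ by
\[
\varrho'=q(\varrho),\qquad\varrho(0)=0,\qquad\varrho(h)=2R,
\]
and put
\[
v=\varrho',\qquad V(s)=\int_s^hv(w)^2\,dw=\int_{\varrho(s)}^{2R}q(r)\,dr,
\qquad\Gamma=\sup_{0<s\le h}s\,v(s)^2 .
\]

\begin{lemma}[Random-deadline overlap]\label{lem:overlap}
Let $\beta$ be a standard real Brownian motion. For continuous
$f:[0,h]\to[0,\infty)$, set
\[
p_f=\PP\big(|\beta_{V(s)}|\le f(s)\text{ for all }s\in[0,h]\big),
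\qquad I_f=\int_0^he^{f(s)+V(s)/2}\,ds .
\]
Then, for all $t\ge0$ and $|x-y|\le2R$,
\[
1-\TV(\delta_xP_{t,t+2h},\delta_yP_{t,t+2h})
\ge\frac{h\,p_f^2}{4e^2(1+\Gamma)^2I_f}.
\]
\end{lemma}

Appendix~\ref{app:coupling} constructs the coupling.
Appendix~\ref{app:capacity} iterates it and obtains the following bound.

\begin{theorem}[Capacity bound]\label{thm:capacity}
For every work profile $Q$ with reserve radius $R$, and every $0<\theta\le1$,
\[
\tau_*(Q)\le e^{C/\theta}(1+Q_{\max})^5\,\mathcal C_\theta(Q).
\]
\end{theorem}

If the load is finite, the choice $\theta=(1+\Lambda(0))^{-1/2}$ recovers the
load--reserve time $R^2e^{\Lambda(0)}$ to leading exponential order. The gain
is that the load at scales $r\ll R$ is discounted by $(r/R)^2$.

\subsection{Propagation of score and solver residuals}

\begin{theorem}[Propagation]\label{thm:prop}
Let $\hb$ have a work profile with reserve radius $R$, and let
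$\tau=\tau(\hb)<\infty$. If $\eta,\zeta\in L^2([0,T])$, then
\[
\D(\widetilde\mu_T,\mu_T)\le8e^{-T/\tau}\D(\widetilde\mu_0,\mu_0)
+C\Big(\int_0^Te^{-(T-t)/\tau}(\eta_t^2+\zeta_t^2)\,dt\Big)^{1/2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:prop}. Since $\Wone\le R\,\D$, residuals
bounded by $\eta$ contribute at most $CR\sqrt\tau\,\eta$ to the $\Wone$ error.
The terminal $\mathsf W_2^2$ conversions of \cite{LH} then apply with tail
slope one.

\subsection{The sharp threshold}

\begin{theorem}[Threshold and exponent]\label{thm:threshold}
Let $A,m>0$ and $K=L/m\ge2$. Put
\[
Q(r)=\min\{Lr^2,\ A-mr^2\},\qquad R^2=(A+1)/m,\qquad\tau_*=\tau_*(Q).
\]
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=1pt]
\item If $A<4$, then $1\le m\tau_*\le C_A$. This includes $L=\infty$.
\item If $A=4$, then $c\sqrt{\log K}\le m\tau_*\le K^{o(1)}$ as $K\to\infty$.
\item If $A>4$, then
$c_AK^{A/4-1}\sqrt{\log K}\le m\tau_*\le C_AK^{A/4-1}\log K$.
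\item If $A\ge4$ and $K$ is large in terms of $A$, the lower bound holds for a
smooth, time-independent, $L$-Lipschitz drift $\hb$ in dimension at most $K$.
For this drift there is an ideal Ornstein--Uhlenbeck process with
$\mu_t\equiv\pi$ and
\[
\eta_t^2\le\frac{C_A\,m}{K^{A/4-1}\sqrt{\log K}},
\]
such that
\[
\liminf_{T\to\infty}\TV(\pi P_{0,T},\pi)\ge\frac14,\qquad
\liminf_{T\to\infty}\Wone(\pi P_{0,T},\pi)\ge\frac{c_A}{\sqrt m}.
\]
\end{enumerate}
\end{theorem}

For comparison, when $r\ge r_0:=\sqrt{A/L}$, the function
$\exp\{\frac12\int_0^rQ(u)du/u\}$ is comparable to $(r/r_0)^{A/2}e^{-mr^2/4}$.
Hence $mM(Q)\asymp K^{A/4-1/2}$ for $A>2$, and $mM(Q)\asymp\log K$ for $A=2$.
For $2\le A<4$, the Hardy time thus diverges while the true time stays bounded.

Theorem~\ref{thm:prop} and part (iv) also identify the worst-case long-time
amplification from $\eta$ to $\Wone$. For $A>4$ it is $m^{-1}K^{A/8-1/2}$, up
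to a logarithmic factor. The load--reserve certificate gives $m^{-1}K^{A/2}$,
since it pays the load once in the rate and once in the tail slope.

\subsection{The exponent for multiscale profiles}

The capacity also has the right exponent when the work varies with the scale.

\begin{theorem}[Exact multiscale exponent]\label{thm:multi}
Let $g:[0,1]\to(0,\infty)$ be continuous and nondecreasing, and extend it to
$\R$ by its endpoint values. Put
\[
Q_K(r)=\min\Big\{r^2,\ g\Big(\frac{\log r^2}{\log K}\Big)-\frac{r^2}K\Big\},
\qquad R^2=(g(1)+1)K .
\]
Then
\[
\lim_{K\to\infty}\frac{\log(\tau_*(Q_K)/K)}{\log K}
=\lim_{K\to\infty}\frac{\log(\mathcal C_0(Q_K)/K)}{\log K}
=\max_{0\le\alpha\le1}\int_\alpha^1\Big(\frac{g(u)}4-1\Big)du .
\]
\end{theorem}

Only the work in excess of $4$ contributes to the exponent. For the Hardy
capacity, the same formula holds with $\frac12$ in place of $1$ in the
integrand.

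\subsection{Regularity without a reserve}

The condition $Q\le A$ is invariant under parabolic scaling. The threshold
therefore has a local form, which needs no contraction at infinity.

\begin{corollary}[Dimension-free H\"older regularity]\label{cor:holder}
If $A<4$, there is $\gamma_A>0$ such that every drift with
$\langle\hb_t(x)-\hb_t(y),x-y\rangle\le A$, in every dimension, satisfies
\[
\TV(\delta_xP_{0,t},\delta_yP_{0,t})\le16\big(|x-y|/\sqrt t\big)^{\gamma_A}.
\]
If $A\ge4$, no bound $\omega(|x-y|/\sqrt t)$ with $\omega(0+)=0$ holds
uniformly over this class.
\end{corollary}

The upper bounds in the last three statements are proved in
Appendix~\ref{app:capacity}, and the lower bounds in Appendix~\ref{app:sharp}.

\section{Conclusion}

For loads spread over many scales, the reflected radial process overestimates
the memory of a diffusion by a power of the condition number. Hiding the
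meeting time removes this loss, and delay lines show that no further power can
be removed. Under a bound of $A$ on the work, forgetting is free of the
dimension and the Lipschitz constant exactly when $A<4\sigma^2$.

\begin{thebibliography}{99}\small
\bibitem{AC} J. M. Altschuler and S. Chewi. Shifted composition I: Harnack and
reverse transport inequalities. \emph{IEEE Trans. Inf. Theory} 71, 2025.
\bibitem{ATW} M. Arnaudon, A. Thalmaier, and F.-Y. Wang. Harnack inequality and
heat kernel estimates on manifolds with curvature unbounded below.
\emph{Bull. Sci. Math.} 130, 2006.
\bibitem{Berestycki} N. Berestycki. An elementary approach to Gaussian
multiplicative chaos. \emph{Electron. Commun. Probab.} 22, 2017.
\bibitem{BG} S. G. Bobkov and F. G\"otze. Exponential integrability and
transportation cost related to logarithmic Sobolev inequalities.
\emph{J. Funct. Anal.} 163, 1999.
\bibitem{Borell} C. Borell. The Brunn--Minkowski inequality in Gauss space.
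\emph{Invent. Math.} 30, 1975.
\bibitem{CL} M.-F. Chen and S.-F. Li. Coupling methods for multidimensional
diffusion processes. \emph{Ann. Probab.} 17, 1989.
\bibitem{Chen} S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, and A. R. Zhang.
Sampling is as easy as learning the score. \emph{ICLR}, 2023.
\bibitem{DM} B. Davis and I. Monroe. Randomly started signals with white noise.
\emph{Ann. Probab.} 12, 1984.
\bibitem{Dupuis} B. Dupuis, T. Farghly, M. Haddouche, A. Durmus, and
U. Simsekli. Tightening the score matching gap for diffusion models.
arXiv:2607.04442.
\bibitem{Eberle} A. Eberle. Reflection couplings and contraction rates for
diffusions. \emph{Probab. Theory Related Fields} 166, 2016.
\bibitem{PLMC} Exponentially sharp mixing bounds for non-convex projected
Langevin Monte Carlo. arXiv:2612.19641.
\bibitem{GMRR} G. Giapitzakis, A. Moitra, A. Risteski, and D. Rohatgi. Error
accumulation in reverse diffusion with an imperfect score: beyond path-space
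analyses. arXiv:2611.23617.
\bibitem{HM} M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic
theorem for Markov chains. \emph{Seminar on Stochastic Analysis, Random Fields
and Applications VI}, 2011.
\bibitem{Kahane} J.-P. Kahane. Sur le chaos multiplicatif. \emph{Ann. Sci.
Math. Qu\'ebec} 9, 1985.
\bibitem{Lehec} J. Lehec. Representation formula for the entropy and functional
inequalities. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49, 2013.
\bibitem{LR} T. Lindvall and L. C. G. Rogers. Coupling of multidimensional
diffusions by reflection. \emph{Ann. Probab.} 14, 1986.
\bibitem{Lu} Y. Lu. Uniform functional inequalities, Wasserstein and entropic
contraction for Langevin diffusion without global dissipativity.
arXiv:2612.47142.
\bibitem{LH} Z. Lyu and Z. Huang. Load--reserve Wasserstein propagation for
isotropic diffusion samplers. arXiv:2603.19670.
\bibitem{Monmarche} P. Monmarch\'e. Long-time $L^p$ Wasserstein contraction for
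diffusion processes without global dissipativity. arXiv:2603.00773.
\bibitem{PW} E. Priola and F.-Y. Wang. Gradient estimates for diffusion
semigroups with singular coefficients. \emph{J. Funct. Anal.} 236, 2006.
\end{thebibliography}

\appendix

\section{The random-deadline coupling}\label{app:coupling}

This appendix proves Lemma~\ref{lem:overlap}. We begin with two pathwise
consequences of the reserve.

\subsection{Synchronous estimates}

For a continuous path $\omega$, let $X^x(\omega)$ solve
$X_t=x+\int_s^t\hb_w(X_w)\,dw+\omega_t-\omega_s$.

\begin{lemma}[Pathwise stability]\label{lem:sync}
For all $x,y,\omega$ and all absolutely continuous $k$,
\begin{align}
|X_t^x(\omega)-X^y_t(\omega)|&\le R\vee e^{-(t-s)/R^2}|x-y|,\label{eq:sync}\\
|X^x_t(\omega+k)-X^x_t(\omega)|&\le R\,(1+\|\dot k\|_{L^2}).\label{eq:shift}
\end{align}
\end{lemma}

\begin{proof}
In both cases the difference $Z$ is absolutely continuous. Almost everywhere on
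$\{|Z|>R\}$ it satisfies $|Z|'\le-|Z|/R^2+|\dot k|$, with $k=0$ in the first
case. Integrate from the last time at which $|Z|\le R$, or from $s$ if there is
none. For \eqref{eq:shift}, then apply Cauchy--Schwarz to
$\int_s^te^{-(t-w)/R^2}|\dot k_w|\,dw$.
\end{proof}

\subsection{Proof of the overlap lemma}

Shift time so that the window is $[0,2h]$, and set $v=0$ outside $(0,h]$.

\paragraph{Step 1: meeting at a given deadline.}
For $T\in[h,2h]$ and $t\in[T-h,T)$, define
\[
u^T_t(z)=\frac{v(T-t)\,z}{|z|\vee\varrho(T-t)}\in\R^d,\qquad
U^T_t(z)=\Big(u_t^T(z),\sqrt{v(T-t)^2-|u^T_t(z)|^2}\Big)\in\R^{d+1}.
\]
Both are zero at other times. The extra coordinate makes $|U^T_t|=v(T-t)$
deterministic. Let $W$ be a Brownian motion in $\R^{d+1}$, and let $W^\circ$
denote its first $d$ coordinates. Solve
\begin{equation}\label{eq:system}
dX_t=\{\hb_t(X_t)-u_t^T(Z_t)\}dt+dW^\circ_t,\qquad
dY_t=\{\hb_t(Y_t)+u_t^T(Z_t)\}dt+dW^\circ_t
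\end{equation}
from $(x,y)$, where $Z=X-Y$. The control is bounded, and it is Lipschitz in $z$
on compact subsets of $[0,T)$. So \eqref{eq:system} has a unique continuous
solution for every driving path.

By \eqref{eq:sync}, $|Z_{T-h}|\le2R=\varrho(h)$. At almost every time in
$[T-h,T)$ at which $|Z_t|>\varrho(T-t)$,
\[
\frac d{dt}\{|Z_t|-\varrho(T-t)\}\le q(|Z_t|)-q(\varrho(T-t))
\le\operatorname{Lip}(q)\{|Z_t|-\varrho(T-t)\}.
\]
Gr\"onwall's lemma gives $|Z_t|\le\varrho(T-t)$. Hence $Z_T=0$ and
$X_{2h}=Y_{2h}$.

\paragraph{Step 2: the two densities.}
Put $B^\pm=W\pm\int_0^\cdot U_t^T(Z_t)\,dt$. Then $X$ and $Y$ solve the
uncontrolled equation, driven by the first $d$ coordinates of $B^-$ and $B^+$
respectively. From $B^-$ one recovers $X$, and then $Z$ from
\[
\dot Z_t=\hb_t(X_t)-\hb_t(X_t-Z_t)-2u^T_t(Z_t).
\]
Applied to an arbitrary path $\omega$, this procedure defines a nonanticipating
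functional $U^{T,-}_t(\omega)$. It is jointly measurable in $(T,t,\omega)$, has
norm $v(T-t)$, and satisfies $U^{T,-}_t(B^-)=U^T_t(Z_t)$. Define $U^{T,+}$ in
the same way from $Y$. Under Wiener measure $\mathbb W$, take jointly
measurable versions of the martingales
\[
M^{T,\pm}_t=\exp\Big\{\pm\int_0^tU^{T,\pm}_w\cdot d\omega_w
-\frac12\int_0^tv(T-w)^2dw\Big\}.
\]
By Girsanov's theorem, $\omega\mp\int U^{T,\pm}dt$ is a Brownian motion under
$M_{2h}^{T,\pm}\,\mathbb W$. The recovered pair solves \eqref{eq:system} driven
by this motion. Pathwise uniqueness therefore shows that $B^\pm$ has law
$M_{2h}^{T,\pm}\,\mathbb W$.

Now let $T$ be uniform on $[h,2h]$ and independent of $W$. Then $B^\pm$ has the
positive density $\overline M^\pm=h^{-1}\int_h^{2h}M^{T',\pm}_{2h}\,dT'$. Set
\[
\mathcal M=\overline M^-(B^-)+\overline M^+(B^+).
\]
For every Borel set $S\subset\R^d$,
\[
\E\big[\mathcal M^{-1}\mathbf 1_S(X_{2h})\big]
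\le\E\big[\overline M^-(B^-)^{-1}\mathbf 1_S(X_{2h})\big]=P_{0,2h}(x,S).
\]
Since $X_{2h}=Y_{2h}$, the left side is also at most $P_{0,2h}(y,S)$. Thus
\begin{equation}\label{eq:ov}
1-\TV(\delta_xP_{0,2h},\delta_yP_{0,2h})\ge\E\,\mathcal M^{-1}.
\end{equation}

\paragraph{Step 3: comparison with the true deadline.}
Write $\E_T$ for expectation given $T$. The martingale
$N_t=\int_0^tU^T_w(Z_w)\cdot dW_w$ has the deterministic bracket
$\langle N\rangle_{T-s}=V(s)$. Consequently the event
\[
G=\{|N_{T-s}|\le f(s)\text{ for all }s\in[0,h]\}
\]
has probability $p_f$. On $G$,
\begin{equation}\label{eq:spine}
M^{T,\pm}_{T-s}(B^\pm)=e^{\pm N_{T-s}+V(s)/2}\le e^{f(s)+V(s)/2}.
\end{equation}

Fix a sign and drop it from the notation. Let $\chi=(1+\Gamma)^{-2}$. For
another deadline $T'$, put $\Delta=|T-T'|$ and $t'=T-\chi\Delta$. Then
\[
\E_T\frac{M^{T'}_{2h}(B)}{M^T_{t'}(B)}
=\E_{\mathbb W}\Big[M^{T'}_{2h}\,\frac{M^T_{2h}}{M^T_{t'}}\Big]
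\le\exp\int_{t'}^Tv(T-t)\,v(T'-t)\,dt .
\]
Indeed, the product in the middle equals a mean-one stochastic exponential
multiplied by $\exp\int_{t'}^TU^T_t\cdot U^{T'}_t\,dt$. If $T'<T$, the last
integral in the display vanishes, because $t'\ge T'$. If $T'>T$, it is at most
\[
\Gamma\int_0^{\chi\Delta}\frac{dw}{\sqrt{w\Delta}}=2\Gamma\sqrt\chi\le2 .
\]
Combine this with \eqref{eq:spine} at $s=\chi\Delta$, integrate over $T'$, and
sum over the two signs:
\[
\E_T[\mathcal M\mathbf 1_G]
\le\frac{4e^2}h\int_0^he^{f(\chi\Delta)+V(\chi\Delta)/2}\,d\Delta
\le\frac{4e^2I_f}{h\chi}.
\]
Cauchy--Schwarz gives $p_f^2\le\E[\mathcal M\mathbf 1_G]\,\E\,\mathcal M^{-1}$.
With \eqref{eq:ov}, this proves Lemma~\ref{lem:overlap}. \qed

\section{From overlap to capacity}\label{app:capacity}

This appendix proves the upper bounds on the forgetting time. We iterate the
overlap by a Harris-type argument, as in \cite{HM}, and then choose $q$ and $f$.

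\subsection{Iteration}

Any two laws $\nu,\xi$ have a coupling that is optimal for both $\TV$ and
$\Wone$. To obtain it, leave $\nu\wedge\xi$ in place and couple the remainders
optimally for $\Wone$. By Kantorovich duality, $\Wone$ depends only on
$\nu-\xi$, so nothing is lost. Combining this coupling with \eqref{eq:sync}
gives
\begin{equation}\label{eq:w1}
\Wone(\nu P_{s,t},\xi P_{s,t})\le R\,\TV(\nu,\xi)+e^{-(t-s)/R^2}\Wone(\nu,\xi).
\end{equation}
In particular, $P_{s,t}$ expands $\D$ by a factor of at most $2$. The
definition of $\tau=\tau(\hb)$ then yields
\begin{equation}\label{eq:decay}
\D(\nu P_{s,t},\xi P_{s,t})\le8\cdot4^{-(t-s)/\tau}\,\D(\nu,\xi).
\end{equation}

\begin{lemma}[Overlap implies forgetting]\label{lem:iterate}
Let $h_0\ge R^2$ and $0<\delta\le1$. Suppose that
$\TV(\delta_xP_{t,t+h_0},\delta_yP_{t,t+h_0})\le1-\delta$ for all $t$ and all
$|x-y|\le2R$. Then $\tau(\hb)\le Ch_0/\delta$.
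\end{lemma}

\begin{proof}
Put $\D_\delta=\TV+\delta\Wone/(2R)$. Let $P=P_{t,t+h_0}$ and $r=|x-y|/R>0$,
so that $\D_\delta(\delta_x,\delta_y)=1+\delta r/2$. By \eqref{eq:sync},
\[
\D_\delta(\delta_xP,\delta_yP)\le
\begin{cases}1-\delta/2,&r\le2,\\ 1+\delta r/4,&r>2.\end{cases}
\]
Both bounds are at most $\vartheta(1+\delta r/2)$, where
$\vartheta=1-\delta/4$. Integrating against the doubly optimal coupling shows
that $P$ contracts $\D_\delta$ by $\vartheta$.

Let $\D_0=\D(\nu,\xi)$. After $k$ steps the total variation is therefore at
most $\vartheta^k\D_0$. By \eqref{eq:w1}, the value $w_k$ of $\Wone/R$ after
$k$ steps satisfies $w_{k+1}\le\vartheta^k\D_0+w_k/2$. Since
$\vartheta\ge3/4$, induction gives $w_k\le4\vartheta^k\D_0$. A final partial
step costs a factor $2$, so
$\D(\nu P_{s,t},\xi P_{s,t})\le10\,\vartheta^{\lfloor(t-s)/h_0\rfloor}\D_0$.
\end{proof}

Total variation does not increase in time. We may thus take $h_0=2h\vee R^2$,
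and Lemmas~\ref{lem:overlap} and~\ref{lem:iterate} give
\begin{equation}\label{eq:master}
\tau(\hb)\le C\Big(1+\frac{R^2}h\Big)(1+\Gamma)^2\,\frac{I_f}{p_f^2}.
\end{equation}

\subsection{Proof of the capacity bound}

\begin{proof}[Proof of Theorem~\ref{thm:capacity}]
Fix $\hb$, with Lipschitz constant $L_0$. Replace $Q$ by $\min\{Q,L_0r^2\}$,
which does not increase $Q_{\max}$ or $\mathcal C_\theta$. Now $\Lambda$ is
bounded, and $Q_+(r)/r$ is continuous on $[0,\infty)$ with compact support.
Choose a Lipschitz function $q_0$ with $Q_+/r\le q_0\le Q_+/r+1/R$. For
$0<r_0\le R\wedge L_0^{-1/2}$, put
\[
q(r)=q_0(r)+\frac\theta{r\vee r_0},\qquad\text{so that}\qquad
\frac\theta{r\vee r_0}\le q(r)\le\frac{Q_{\max}+4}{r\vee r_0}
\quad\text{on }[0,2R].
\]
Since $s=\int_0^{\varrho(s)}dr/q(r)$, we obtain
\[
h\ge\frac{2R^2}{Q_{\max}+4},\qquad\Gamma\le\frac{(Q_{\max}+4)^2}\theta .
\]
Take $f=2/\theta+\theta V/2$. Brownian motion crosses the line
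$u\mapsto2/\theta+\theta u/2$ with probability $e^{-2}$, so $p_f\ge1-2e^{-2}$.
At $r=\varrho(s)$,
\[
V(s)\le2\Lambda(r)+2+\theta\log\frac{2R}{r\vee r_0}.
\]
Changing variables from $s$ to $r$ gives
\[
I_f\le\frac{e^{2+2/\theta}}\theta\int_0^{2R}
\Big(\frac{2R}{r\vee r_0}\Big)^\theta e^{(1+\theta)\Lambda(r)}(r\vee r_0)\,dr .
\]
For small $r_0$, the integral is at most $C\,\mathcal C_\theta$. Here we use
dominated convergence, $\Lambda=0$ on $[R,2R]$, and $\mathcal C_\theta\ge R^2/2$.
Substitute these bounds in \eqref{eq:master}.
\end{proof}

\subsection{Upper bounds for specific profiles}

\begin{proof}[Upper bounds in Theorem~\ref{thm:threshold}]
The radius $R$ is a reserve radius, since $A\le Ar^2/R^2$ for $r\ge R$. We have
$\Lambda(r)\le\frac A2\log(R/r)$ for $r\le R$. If $A<4$, choose $\theta$ with
$\theta+(1+\theta)A/2<2$. Then $\mathcal C_\theta\le C_AR^2$, which gives (i).

For finite $L$, put $r_0^2=A/L$, so that $R^2/r_0^2=K(A+1)/A$. Then
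$\Lambda(r)\le\frac A2\log\frac R{r\vee r_0}+\frac A4$. For $A=4$ this gives
$\mathcal C_\theta\le C(\theta)R^2K^{3\theta/2}$ for every $\theta\in(0,1]$,
which proves the upper bound in (ii).

For $A>4$ we apply \eqref{eq:master} directly, with $q(r)=A/(r\vee r_0)$. Then
$Q(r)\le rq(r)$, $\Gamma\le A$, $h\ge2R^2/A$, and
\[
V_0:=V(0)=A+A\log(2R/r_0)\le C_A\log K .
\]
Choose $\theta>0$ with $(\frac12-\theta)A>2$, and take
$f=1+1/\theta+\theta(V_0-V)$.

The bridge $\beta_u-u\beta_{V_0}/V_0$ is independent of $\beta_{V_0}$. A bridge
of length $V_0$ crosses a line with positive end heights $y_0,y_1$ with
probability $e^{-2y_0y_1/V_0}$. For the line $1/\theta+\theta(V_0-u)$, this is
at most $e^{-2}$. Therefore
\[
p_f\ge(1-2e^{-2})\,\PP(|\beta_{V_0}|\le1)\ge c_A(\log K)^{-1/2}.
\]
At $r=\varrho(s)$ we have $V_0-V(s)\ge A\log\frac{r\vee r_0}{r_0}$. Hence
\[
I_f\le C_Ae^{V_0/2}\int_0^\infty
\Big(\frac{r\vee r_0}{r_0}\Big)^{-(1/2-\theta)A}(r\vee r_0)\,dr
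\le C_Ar_0^2\Big(\frac R{r_0}\Big)^{A/2}\le\frac{C_AK^{A/4-1}}m .
\]
This proves the upper bound in (iii).
\end{proof}

\begin{proof}[Upper bound in Theorem~\ref{thm:multi}]
At $r^2=K^\alpha$ with $0\le\alpha\le1$,
\[
\Lambda(r)=\frac{\log K}4\int_\alpha^1g(u)\,du+O_g(1).
\]
Also, $\Lambda$ varies by $O_g(1)$ on $(0,1]$ and on $[\sqrt K,R]$. Inserting
this in \eqref{eq:cap} gives
\[
\frac{\log\mathcal C_\theta(Q_K)}{\log K}
=\max_{0\le\alpha\le1}\Big\{\alpha+\frac14\int_\alpha^1g\Big\}+O_g(\theta)+o(1).
\]
The case $\theta=0$ is the second equality of the theorem. For the upper bound
on $\tau_*$, apply Theorem~\ref{thm:capacity}, let $K\to\infty$, and then let
$\theta\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:holder} for $A<4$]
We may assume $A>0$ and $x\ne y$. Put $\ell_u=|x-y|e^{u/2}$ and
$t(u)=\ell_u^2-\ell_0^2$. The process $X_{t(u)}/\ell_u$ has unit noise and drift
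\[
z\longmapsto\ell_u\hb_{t(u)}(\ell_uz)-z/2 .
\]
On any finite window this drift has work profile $A-r^2/2$, so its forgetting
time is at most $C_A$. The two starting points are at distance one, so their
$\D$-distance is at most $2$. By \eqref{eq:decay}, the total variation at time
$t(u)$ is at most $16e^{-u/C_A}$. Finally, $e^{-u}\le|x-y|^2/t(u)$.
\end{proof}

\section{Propagation}\label{app:prop}

This appendix proves Theorem~\ref{thm:prop}. We use two classical facts.
\begin{itemize}[leftmargin=1.25em,itemsep=1pt]
\item If $u$ is progressively measurable, the law of $B+\int u\,dt$ has
relative entropy at most $\frac12\E\int|u|^2dt$ with respect to Wiener measure
\cite{Lehec}.
\item If a Borel set has Wiener measure at least $1/2$, its enlargement by the
shifts $k$ with $\|\dot k\|_{L^2}\le z$ has measure at least $1-e^{-z^2/2}$
\cite{Borell}.
\end{itemize}

\begin{lemma}[Error on one block]\label{lem:block}
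Let $\alpha_t$ be the laws of a process $dX_t=\{\hb_t(X_t)+u_t\}dt+dB_t$. For
all $s\le t$,
\[
\D(\alpha_t,\alpha_sP_{s,t})\le C\Big(\int_s^t\E|u_w|^2dw\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Condition on $X_s=x$. The endpoint is the solution map $X_t^x$ applied to the
path $B+\int u$. Its conditional law therefore has relative entropy at most
\[
H_x=\frac12\,\E\Big[\int_s^t|u_w|^2dw\ \Big|\ X_s=x\Big]
\]
with respect to $\delta_xP_{s,t}$. Pinsker's inequality bounds the total
variation by $\sqrt{H_x/2}$.

Let $\phi$ be $1$-Lipschitz, and put $F(\omega)=\phi(X_t^x(\omega))$. By
\eqref{eq:shift} and Borell's inequality, $F$ differs from its median by more
than $R(1+z)$ with Wiener probability at most $2e^{-z^2/2}$. Thus
$\E_{\mathbb W}e^{y(F-\E_{\mathbb W}F)}\le e^{CR^2y^2}$ for all real $y$. As in
\cite{BG}, the variational formula for entropy bounds the difference between
the two expectations of $\phi$ by
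\[
\inf_{y>0}\{H_x/y+CR^2y\}\le CR\sqrt{H_x}.
\]
So the conditional $\D$-distance is at most $C\sqrt{H_x}$. Average over $x$,
using the convexity of $\D$ and Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prop}]
Put $t_k=(T-k\tau)_+$ and $e_k=\int_{t_{k+1}}^{t_k}\E|u_t|^2dt$. By telescoping,
\eqref{eq:decay}, Lemma~\ref{lem:block}, and Cauchy--Schwarz,
\[
\D(\alpha_T,\alpha_0P_{0,T})\le C\sum_{k\ge0}4^{-k}\sqrt{e_k}
\le C\Big(\sum_{k\ge0}4^{-k}e_k\Big)^{1/2}
\le C\Big(\int_0^Te^{-(T-t)/\tau}\E|u_t|^2dt\Big)^{1/2}.
\]
Apply this to $\mu_t$ with $u_t=(b_t-\hb_t)(X_t)$, and to $\widetilde\mu_t$ with
$u_t=u_t^{\rm sol}$. Bound $\D(\widetilde\mu_0P_{0,T},\mu_0P_{0,T})$ by
\eqref{eq:decay}, and use the triangle inequality.
\end{proof}

\section{Sharpness}\label{app:sharp}

This appendix proves the lower bounds. The drift $-mx$ has $\tau\ge1/m$, as one
sees from two distant point masses. This gives the lower bound in
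Theorem~\ref{thm:threshold}(i), and those in (ii) and (iii) for bounded $K$.

For the other cases, we build an odd drift that nearly preserves a very
asymmetric law. We use the scaling
\begin{equation}\label{eq:scale}
\hb(x)\mapsto\sqrt\kappa\,\hb(\sqrt\kappa\,x):\qquad
Q(r)\mapsto Q(\sqrt\kappa\,r),\quad R\mapsto\frac R{\sqrt\kappa},\quad
\tau\mapsto\frac\tau\kappa,\quad\eta^2\mapsto\kappa\eta^2 ,
\end{equation}
which corresponds to replacing $X_t$ by $X_{\kappa t}/\sqrt\kappa$.

\begin{lemma}[An asymmetric ideal law forces long memory]\label{lem:trap}
Let $\hb$ be odd and time-independent, with a work profile and a reserve
radius. Let an ideal process have constant law $\pi$, with mean $\bar x$ and
constant residual $\eta$. Suppose that $\pi(\Theta>0)\ge3/4$ for a linear
function $\Theta$. Then $\tau(\hb)\ge c/\eta^2$, and
\[
\liminf_{T\to\infty}\TV(\pi P_{0,T},\pi)\ge\frac14,\qquad
\liminf_{T\to\infty}\Wone(\pi P_{0,T},\pi)\ge|\bar x| .
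\]
\end{lemma}

\begin{proof}
Since $\hb$ is Lipschitz, it has a profile of finite load, and $\tau<\infty$ by
Theorem~\ref{thm:capacity}. Let $\check\pi$ be the image of $\pi$ under
$x\mapsto-x$. The laws $\pi P_{0,T}$ and $\check\pi P_{0,T}$ are mirror images,
and their $\D$-distance tends to zero. So the mean of $\pi P_{0,T}$ tends to
zero, and $\limsup_T\pi P_{0,T}(\Theta>0)\le1/2$. This gives the two limits.
Theorem~\ref{thm:prop}, with $\widetilde\mu_0=\pi$ and $\zeta=0$, now yields
$1/4\le C\eta\sqrt\tau$.
\end{proof}

\subsection{The delay line}

Let $\varepsilon>0$ be small, $n=\log(1/\varepsilon)$, and
$d=\lfloor1/\varepsilon\rfloor$. Let $S$ be the shift on $\R^d$, with
$Se_i=e_{i+1}$ for $i<d$ and $Se_d=0$. Put $J=(1+\varepsilon)I-S$. For
$z\in\R^d$ and $z_0\in\R$,
\begin{equation}\label{eq:energy}
\langle-Jz+z_0e_1,z\rangle=\sum_{i=1}^d(z_{i-1}-z_i)z_i-\varepsilon|z|^2
\le\tfrac12z_0^2-\varepsilon|z|^2,
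\end{equation}
because $(z_{i-1}-z_i)z_i\le\frac12(z_{i-1}^2-z_i^2)$. Let
$G_t=\int_{-\infty}^te^{-(t-s)J}dB_s$ be the stationary centered solution of
$dG_t=-JG_t\,dt+dB_t$. For $0\le\gamma<\gamma'\le1$, define a reading vector by
\[
\ell^{\gamma,\gamma'}_i=\frac1i\,
\mathbf 1\{\varepsilon^{-\gamma}\le i\le\varepsilon^{-\gamma'}\}.
\]

\begin{lemma}[Signal and noise of a reading]\label{lem:read}
Let $\ell=\ell^{\gamma,\gamma'}$ and $w(t)=\langle\ell,e^{-tJ}e_1\rangle$. Then:
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=1pt]
\item $|\ell|^2\le2\varepsilon^\gamma$ and $0\le w\le\varepsilon^\gamma$;
\item $\int_0^\infty w=\langle\ell,J^{-1}e_1\rangle=(\gamma'-\gamma)n+O(1)$;
\item $\operatorname{Var}\langle\ell,G_t\rangle\le(1-\gamma)n+4$;
\item $\int_0^\infty|e^{-tJ^\top}\ell|\,dt\le\sqrt2\,\varepsilon^{\gamma/2-\gamma'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:poisson}
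e^{-tJ^\top}\ell=e^{-\varepsilon t}\sum_{k\ge0}e^{-t}\frac{t^k}{k!}(S^\top)^k\ell .
\end{equation}
Thus $0\le w\le\max_i\ell_i$. With $\sum_{i\ge x}i^{-2}\le2/x$ for $x\ge1$,
this gives (a). Part (b) follows from
$(J^{-1}e_1)_i=(1+\varepsilon)^{-i}\in[1-\varepsilon i,1]$. In
\eqref{eq:poisson}, at most $\varepsilon^{-\gamma'}$ terms are nonzero, and each
Poisson weight has integral one in $t$. This gives (d).

For (c), note that
\[
\sum_{k\ge0}e^{-t}\frac{t^k}{k!}\frac1{i+k}
=\int_0^1u^{i-1}e^{-t(1-u)}du\le\frac1{i-1+t}.
\]
Hence
$|e^{-tJ^\top}\ell|^2\le\min\{2\varepsilon^\gamma,\ e^{-2\varepsilon t}(t^{-2}+t^{-1})\}$.
The variance is the integral of $|e^{-tJ^\top}\ell|^2$ over $t>0$. Split it at
$\varepsilon^{-\gamma}$ and at $\varepsilon^{-1}$.
\end{proof}

Fix a smooth odd function $\psi:\R\to[-1,1]$ with $|\psi'|\le2$ and $\psi=1$ on
$[1,\infty)$.

\subsection{One line attains the threshold}

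\begin{proof}[Lower bounds in Theorem~\ref{thm:threshold}, and part (iv)]
Let $2a^2=A$ and $\ell=\ell^{0,1}$. Define
\[
\hb(x)=-Jx+a\,\psi(\langle\ell,x\rangle)\,e_1,\qquad b(x)=-Jx+a\,e_1 .
\]
The drift $\hb$ is smooth, odd, and $L_1$-Lipschitz with $L_1=3+3a$. By
\eqref{eq:energy} with $|z_0|\le2a$, it has work profile $A-\varepsilon r^2$.

The ideal drift $b$ has the stationary solution $\bar x+G_t$, where
$\bar x=aJ^{-1}e_1$ and $|\bar x|^2\asymp a^2/\varepsilon$. Let $\pi$ be its law.
By Lemma~\ref{lem:read}, $\langle\ell,x\rangle$ is Gaussian under $\pi$, with
mean $an+O(a)$ and variance at most $n+4$. For small $\varepsilon$, the bound
$\PP(\mathcal N(0,1)>z)\le e^{-z^2/2}/z$ gives
\[
p:=\pi(\langle\ell,x\rangle<1)\le\frac{C_Ae^{-a^2n/2}}{\sqrt n}
=\frac{C_A\varepsilon^{A/4}}{\sqrt n}.
\]
The two drifts agree off this event, so $\eta^2\le4a^2p$. Apply
Lemma~\ref{lem:trap} with $\Theta=\langle\ell,\cdot\rangle$.

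Finally, take $\varepsilon=L_1/K$ and apply \eqref{eq:scale} with
$\kappa=L/L_1=m/\varepsilon$. The new drift is $L$-Lipschitz and has the
required profile. It satisfies
\[
\eta^2\le\frac{C_A\,m\,\varepsilon^{A/4-1}}{\sqrt n},\qquad
\tau\ge\frac c{\eta^2},\qquad|\bar x|\ge\frac{c_A}{\sqrt m}.
\]
These are the stated bounds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:holder} for $A\ge4$]
Use the same drift before rescaling. We have $\TV(\pi,\check\pi)\ge1-2p$. Take
$t=c/(4a^2p)$ with a small universal $c$. For small $\varepsilon$,
Lemma~\ref{lem:block} and symmetry give
$\TV(\pi P_{0,t},\check\pi P_{0,t})\ge1/2$. The law $\pi$ is the translate of
$\check\pi$ by $2\bar x$. A uniform modulus would therefore give
$\omega(2|\bar x|/\sqrt t)\ge1/2$. But
$|\bar x|^2/t\le C_A\varepsilon^{A/4-1}/\sqrt n\to0$ as $\varepsilon\to0$.
\end{proof}

\subsection{Several lines attain the multiscale exponent}

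One master line stores the sign. Further lines copy it, through feedbacks that
do little work below a prescribed scale. The master reads all the lines.

\begin{proposition}[Coupled delay lines]\label{prop:lines}
Fix $0=\gamma_0<\dots<\gamma_k<1$, amplitudes $a_0,\dots,a_k>0$, and
$0<\delta<(1-\gamma_k)/2$. Put
\[
\Xi=\sum_{j=0}^ka_j^2(1-\gamma_j-2\delta).
\]
For small $\varepsilon$, there is a smooth, Lipschitz, time-independent drift
with work profile
\[
\sum_{j=0}^k2a_j^2\min\{1,C\varepsilon^{\gamma_j}r^2\}-\varepsilon r^2
\]
and with $\tau\ge c\,\varepsilon^{-\Xi/2}$ for any choice of reserve radius. Here
and in the proof, constants may depend on the fixed parameters.
\end{proposition}

\begin{proof}
Write $x=(x^0,\dots,x^k)\in(\R^d)^{k+1}$. Put
\[
\ell^j=\ell^{\gamma_j+2\delta,\,1},\qquad
\widetilde\ell^j=\ell^{\gamma_j,\,\gamma_j+\delta},\qquad
\Theta(x)=\sum_{j=0}^ka_j\langle\ell^j,x^j\rangle .
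\]
The $j$th component of $\hb$ is $-Jx^j+F_j(x)e_1$, where
\[
F_0(x)=a_0\psi(\Theta(x)),\qquad
F_j(x)=a_j\psi(\langle\widetilde\ell^j,x^0\rangle)\quad(j\ge1).
\]
This drift is odd. Its profile follows from \eqref{eq:energy} and
Lemma~\ref{lem:read}(a).

Define the ideal drift by replacing $F_0$ with $a_0$. The system is then
triangular. With independent copies $G^j$ of $G$, it has the stationary
solution
\[
X_t^0=G_t^0+a_0J^{-1}e_1,\qquad
X_t^j=G_t^j+\int_0^\infty e^{-sJ}e_1F_j(X_{t-s})\,ds\quad(j\ge1).
\]
Let $\pi$ be its law, and put $w_j(s)=\langle\ell^j,e^{-sJ}e_1\rangle$. By
Lemma~\ref{lem:read}(b),
\begin{equation}\label{eq:theta}
\Theta(X_0)=\Xi n+O(1)+\sum_{j=0}^ka_j\langle\ell^j,G_0^j\rangle
-\sum_{j=1}^ka_j^2\Delta_j,
\end{equation}
where
\[
\Delta_j=\int_0^\infty w_j(s)\big\{1-\psi(\langle\widetilde\ell^j,X^0_{-s}\rangle)\big\}ds
\]
is the accumulated copying error. By Lemma~\ref{lem:read}(c), the Gaussian sum
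in \eqref{eq:theta} has variance at most $\Xi n+C$.

It remains to bound $\Delta_j$. Put $\xi_s=\langle\widetilde\ell^j,G^0_{-s}\rangle$,
so that $\langle\widetilde\ell^j,X^0_{-s}\rangle=a_0\delta n+O(1)+\xi_s$. For large
$n$, the integrand of $\Delta_j$ vanishes unless $|\xi_s|\ge a_0\delta n/2$.
Therefore
\[
\Delta_j\le\frac{CY_j^2}{n^2},\qquad Y_j:=\|\xi\|_{L^2(w_j(s)ds)}.
\]
Parts (b) and (c) of Lemma~\ref{lem:read} give $\E Y_j^2\le Cn^2$.

The process $\xi$ is a centered Gaussian vector in $L^2(w_j(s)ds)$. For a unit
vector $\phi$ in this space, the It\^o isometry, Young's convolution
inequality, and Lemma~\ref{lem:read}(a),(d) give
\[
\Big(\operatorname{Var}\int w_j\phi\,\xi\,ds\Big)^{1/2}
\le\|w_j\phi\|_{L^2(ds)}\int_0^\infty|e^{-tJ^\top}\widetilde\ell^j|\,dt
\le\varepsilon^{\gamma_j/2+\delta}\cdot\sqrt2\,\varepsilon^{-\gamma_j/2-\delta}
=\sqrt2 .
\]
Gaussian concentration yields $\PP(Y_j>\E Y_j+n)\le e^{-n^2/4}$. Hence all
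$\Delta_j$ are at most $C$, outside an event of probability at most
$ke^{-n^2/4}$. By \eqref{eq:theta},
\[
p:=\pi(\Theta<1)\le Ce^{-\Xi n/2}+ke^{-n^2/4}\le C\varepsilon^{\Xi/2}.
\]
Since $\eta^2\le4a_0^2p$, Lemma~\ref{lem:trap} finishes the proof.
\end{proof}

\begin{proof}[Lower bound in Theorem~\ref{thm:multi}]
Fix $\alpha_0\in(0,1)$. Choose $\alpha_0<\alpha_1<\dots<\alpha_k<1$ and $a_j>0$
with $2\sum_{i\le j}a_i^2<g(\alpha_j)$ for every $j$. Since $g$ is positive,
continuous, and nondecreasing, we can make $2\sum_ja_j^2(1-\alpha_j)$
arbitrarily close to $\int_{\alpha_0}^1g$. Apply Proposition~\ref{prop:lines}
with
\[
\varepsilon=K^{\alpha_0-1},\qquad\gamma_j=\frac{\alpha_j-\alpha_0}{1-\alpha_0},
\]
and then apply \eqref{eq:scale} with $\kappa=K^{-\alpha_0}$. The resulting
profile is
\begin{equation}\label{eq:steps}
\sum_j2a_j^2\min\{1,Cr^2K^{-\alpha_j}\}-r^2/K .
\end{equation}

We check that \eqref{eq:steps} is at most $Q_K(r)$ for large $K$. It is at most
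$r^2$, because $\alpha_0>0$. By continuity, there is $\iota\in(0,g(0))$ with
$2\sum_{i\le j}a_i^2\le g(\alpha_j-\iota)-\iota$ for every $j$. Write
$r^2=K^\alpha$ with $\alpha\in\R$. The terms with $\alpha_j\le\alpha+\iota$ sum
to at most $g(\alpha)-\iota$, and the others sum to $O(K^{-\iota})$. This proves
the claim.

Letting $K\to\infty$ and then $\delta\to0$, we obtain
\[
\liminf_{K\to\infty}\frac{\log\tau_*(Q_K)}{\log K}
\ge\alpha_0+\frac12\sum_ja_j^2(1-\alpha_j).
\]
The right side can be made arbitrarily close to
$\alpha_0+\frac14\int_{\alpha_0}^1g$. Its supremum over $\alpha_0\in(0,1)$
matches the upper bound.
\end{proof}

\section{Limitations}

The lower bounds are worst-case statements over a certified class. The extremal
drifts are not gradients, and their dimension grows with $K$. Gradient
structure or a fixed dimension may allow better bounds. For $A>4$, a factor
$\sqrt{\log K}$ separates the upper and lower bounds, and at $A=4$ we do not
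determine the rate of divergence. The multiscale lower bound assumes that $g$
is nondecreasing. For a load at a single scale, Theorem~\ref{thm:capacity} can
lose a subexponential factor relative to reflection. Finally,
Theorem~\ref{thm:prop} measures the initial error in $\D$, which includes total
variation.

\end{document}
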